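# Matchability of network pairs with correlations of unknown sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two correlated heterogeneous Erdős–Rényi graphs can be aligned when their matrix $R$ of edge correlations is unknown and has entries of both signs. Minimizing edge disagreements can then fail, with or without centering. For dense graphs with known edge probabilities and $R$ of rank $d$, we determine the minimax number of mismatched vertices up to a constant factor, whenever that number is polynomial in $n$. Below rank $\log n$, the unknown signs do not move the sharp threshold for almost exact matching. At rank $\gamma n$ with balanced rows, the correlation needed to match a positive fraction of the vertices has order $(\log n/n)^{1/(8j)}$ for $1-1/j<\gamma<1-1/(j+1)$. Its exponent therefore jumps at $\gamma=1/2,\,2/3,\,3/4,\dots$

## 1 Introduction and Background

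Graph matching is the task of recovering a correspondence between the vertices of two networks from their edges. For adjacency matrices $A$ and $B$, the classical approach minimizes $\|A-PBP^T\|_F$ over permutation matrices $P$; see [7] for its many applications. The theory of matchability asks when this objective, or any other, identifies a latent alignment.

For homogeneous correlated random graphs this theory is well developed [8, 14, 19]. With Gaussian edge weights of correlation $\varrho$, for instance, the threshold is $n\varrho^2=4\log n$ [10, 19]. Inhomogeneous edge probabilities are treated in [9, 15, 16], and correlation confined to a subgraph in [11]. Lyzinski and Sussman [13] allow the two graphs to have different means and give every vertex pair its own correlation $R(u,v)\ge0$. They show that the classical objective can fail in this model and that centering the graphs repairs it.

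In all of these works, one knows in which direction the true alignment affects agreement between edges. This need not be so. Within one group of people, contact on one platform may encourage contact on another, while between two groups one platform may replace the other. The correlations may then sum to zero. If $R$ were known we could reweight the objective by it. But estimating $R$ requires the alignment.

We therefore ask: *how complex can an unknown, signed $R$ be before the alignment is lost?* We measure complexity by rank, as [13] does for the means. Our rules look for a relabeling under which no large part of the entrywise product of the two centered graphs resembles noise. Theorems 5 and 6 give the optimal number of errors. Theorem 8 gives a sharp threshold at small rank, and Theorem 9 gives the staircase of thresholds at linear rank.

We know of no earlier work on this question. The closest is that of Wang and Hu [18], who match Gaussian databases with an unknown covariance between features. Their nuisance parameter is shared by all rows, whereas ours is indexed by the vertex pairs. Their estimator, like ours, judges a candidate by its least convincing subset. Our lower bounds draw on second moment calculations from covariance testing [4], moment matching by Gauss quadrature [20], Markov kernels between Gaussian and binary data [3], and Schwinger–Dyson equations for orthogonal integrals [6]. Chebyshev polynomials are used as test statistics for graphs in [2].

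### 1.1 Notation

We write $\ell=\log n$. For a matrix $X$, $s(X)$ is the decreasing vector of singular values, $\|X\|$ is the operator norm, and $X[T,T']$ is a submatrix. For square $X$, $\langle X\rangle$ is the trace divided by the dimension, and $\operatorname{diag}X$ is the diagonal part. The entrywise product is $\circ$, and $D(\cdot\|\cdot)$ is relative entropy. A permutation matrix $P$ corresponds to the permutation $\tau$ with $(PBP^T)(u,v)=B(\tau u,\tau v)$.

The semicircle law on $[-2,2]$ is denoted $\mathrm{sc}$. Its orthonormal polynomials are $U_0=1$, $U_1=y$ and $U_{q+1}=yU_q-U_{q-1}$. Constants $c,C>0$ may change from line to line and depend only on parameters declared fixed. We always take $n$ large.

### 1.2 Heterogeneous Erdős–Rényi graphs with signed correlation

The model is that of [13], without the requirement $R\geq 0$.

**Definition 1.** Let $Q_1,Q_2,R$ be symmetric $n\times n$ matrices. We write $(A,B)\sim\mathrm{CorrER}(Q_1,Q_2,R)$ if the pairs $(A(e),B(e))$, $e\in\binom{[n]}2$, are independent, have Bernoulli marginals with means $Q_1(e)$ and $Q_2(e)$, and have correlation $R(e)$.

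Two rare events cannot have a large negative correlation, so we work with dense graphs. We fix $\eta\in(0,1/2]$ and assume that all edge probabilities lie in $[\eta,1-\eta]$. We also fix $M\ge M_0$, where $M_0\geq1$ is a sufficiently large absolute constant.

**Definition 2.** The class $\mathcal R(d,\varrho)$ consists of the symmetric $R\in[-1,1]^{n\times n}$ of rank at most $d$ such that, for every $u$,
$$\frac1n\sum_vR(u,v)^2\ge\varrho^2,\qquad \frac1n\sum_vR(u,v)^4\le M\varrho^4 .$$
Such an $R$ is *$\delta$-balanced* if also $\frac1n\sum_vR(u,v)^2\le(1+\delta)\varrho^2$ for every $u$.

The diagonal of $R$ does not affect the graphs. The fourth moment condition spreads each vertex's correlation over many partners. Indeed, by Cauchy–Schwarz,
$$\sum_{v\in F}R(u,v)^2\le\varrho^2\sqrt{Mn|F|}\qquad\text{for all }F\subset[n].\tag{1}$$

## 2 Graph matchability

As in the oracle matchability of [13], each graph comes with its own edge probabilities.

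**Definition 3.** Let an unknown permutation be applied to the labels of $(B,Q_2)$. A *rule* is a possibly randomized estimate of this permutation from $(A,Q_1)$ and the relabeled $(B,Q_2)$. It may depend on the class $\mathcal R(d,\varrho)$ but not on $R$. Its *errors* are the vertices it labels incorrectly.

Our rules do not depend on how the second graph is labeled, so in analyzing them we take the true alignment to be $I_n$. All lower bounds use $Q_1=Q_2\equiv1/2$, where the edge probabilities say nothing about the labels.

**Example 4.** Let $Q_1=Q_2\equiv1/2$ and $R=\varrho xx^T$, where $\varrho>0$ is fixed and $x\in\{\pm1\}^n$ has sum zero. With or without oracle centering, the classical objective maximizes $\operatorname{tr}(\tilde AP\tilde BP^T)$, where $\tilde A=A-\mathbb EA$ and $\tilde B=B-\mathbb EB$.

At $P=I_n$ this trace has mean $O(n)$. If $P$ fixes the vertices with $x_u=1$ and cycles the others, the mean is $\varrho n^2/16+O(n)$. Both standard deviations are $O(n)$, and moving $k$ labels changes the trace by at most $kn$. So with high probability every optimizer makes $\Omega(n)$ errors, although $R$ has rank one.

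Some restriction on $R$ is necessary. If its entries are independent uniform signs times $\varrho$, then $A$ and $B$ are independent after averaging over $R$.

### 2.1 Testing blocks to almost recover matching

We first standardize the data. Given $(A,B)$, draw independent signs $a(e),b(e)\in\{\pm1\}$ with respective means
$$\sqrt\eta\,\frac{A(e)-Q_1(e)}{\sqrt{Q_1(e)(1-Q_1(e))}},\qquad \sqrt\eta\,\frac{B(e)-Q_2(e)}{\sqrt{Q_2(e)(1-Q_2(e))}} .$$
Each sign is then uniform, and $\mathbb E\,a(e)b(e)=\eta R(e)$. Let $g(e)$ be independent copies of $|N(0,1)|$. Regard $a,b,g$ as symmetric matrices with zero diagonal, and set
$$Y^P=g\circ a\circ(PbP^T).$$

For $1\le k\le n/(8M)$, a *$k$-block* is a pair of disjoint vertex sets $(T,T')$ with $|T|=k$ and $|T'|=n-2k$. Let $\bar s_k$ be the expected vector of singular values of a $k\times(n-2k)$ standard Gaussian matrix. The block is *quiet* for $P$ if
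$$\|s(Y^P[T,T'])-\bar s_k\|_2\le C_0\sqrt{k\ell},$$
where $C_0=C_0(M)$ is a large constant. Let $\Delta(P)$ be the largest $k$ for which $P$ has a quiet $k$-block, or $0$ if there is none. This objective uses neither $d$ nor $\varrho$. Finally, put
$$k_*=d+\frac{d\log n}{n\varrho^4}+\frac{d^2}{n\varrho^4}\min\Big\{1,\frac{\log n}{n\varrho^4}\Big\}.$$

**Theorem 5.** *There is a constant $C=C(\eta,M)$ with the following property. Let $(A,B)\sim\mathrm{CorrER}(Q_1,Q_2,R)$ with $R\in\mathcal R(d,\varrho)$ and $n\varrho^2\ge C\log n$. Then, with probability at least $1-4n^{-2}$, every minimizer of $\Delta$ makes at most $Ck_*$ errors.*

No rule does better by more than a constant factor.

**Theorem 6.** *Fix $\epsilon\in(0,1)$. Let $Q_1=Q_2\equiv1/2$, $3\le d\le n$, $\varrho\le1/2$ and $k_*\ge n^\epsilon$. For every rule there are $R\in\mathcal R(d,\varrho)$ and a relabeling for which the rule makes at least $c\min\{n,k_*\}$ errors with probability at least $1/2$. Here $c=c(\epsilon)>0$.*

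The proofs are in Appendices A.1 and A.2.

**Remark 7.** The three terms of $k_*$ come from three ways of hiding $k$ vertices.

1. About $d/2$ rows of $R$ can be arbitrary.
2. The $k$ vertices can form about $d/2$ groups, each sharing an unknown sign pattern.
3. Their rows can spread evenly over a random subspace. Outlying singular values then appear once $k\gtrsim d^2/(n\varrho^4)$. The deformation of the bulk of the spectrum becomes usable once $k\gtrsim d^2\log n/(n\varrho^4)^2$, which may happen first.

If $\varrho\ge(\log n/n)^{1/8}$, then $k_*\asymp d$.

### 2.2 When do the signs matter?

At small rank they do not affect the threshold, even in its constant.

**Theorem 8.** *Let $Q_1=Q_2\equiv1/2$ and $d=o(\log n)$, and fix $\epsilon,\beta\in(0,1)$.*

*(i) If $n\varrho^2\ge(4+\epsilon)\log n$, some rule makes at most $\beta n$ errors with probability $1-o(1)$, uniformly over $\mathcal R(d,\varrho)$.*

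*(ii) If $n\varrho^2\le(4-\epsilon)\log n$ and the relabeling is uniform, every rule makes at least $\epsilon n/8$ errors with probability bounded away from zero, even if $R\equiv\varrho$ is known.*

Part (ii) is the usual Fano bound. Both parts are proved in Appendix A.3. Combining Theorems 5, 6 and 8 shows when all but $o(n)$ vertices can be matched, for $Q_1=Q_2\equiv 1/2$:

| Rank | Condition |
|---|---|
| $d=o(\log n)$ | $n\varrho^2$ above the sharp threshold $4\log n$ |
| $\log n\lesssim d\le\sqrt{n\log n}$ | $n\varrho^2/d\to\infty$ |
| $\sqrt{n\log n}\le d=o(n)$ | $n\varrho^2/\big(d^{1/2}(n\log n)^{1/4}\big)\to\infty$ |

### 2.3 Partial matchability at linear rank

When $d$ is proportional to $n$, Theorem 6 forces a positive fraction of errors. We ask instead whether a positive fraction of the labels can be recovered.

**Theorem 9.** *Fix an integer $j\ge1$ and $\gamma$ with $1-\frac1j<\gamma<1-\frac1{j+1}$. Let $d=\lfloor\gamma n\rfloor$ and*
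$$\varrho_j=\Big(\frac{\log n}{n}\Big)^{1/(8j)}.$$

*(i) There are $\alpha,\delta,C>0$ and a rule with the following property. If $\varrho\ge C\varrho_j$, the rule labels at least $\alpha n$ vertices correctly with probability $1-o(1)$, uniformly over $Q_1,Q_2$ and $\delta$-balanced $R\in\mathcal R(d,\varrho)$.*

*(ii) Let $Q_1=Q_2\equiv1/2$ and $\varrho=o(\varrho_j)$, and fix any $\alpha,\delta\in(0,1)$. For every rule there are a $\delta$-balanced $R\in\mathcal R(d,\varrho)$ and a relabeling for which the rule labels at least $\alpha n$ vertices correctly with probability $o(1)$.*

The proof is in Appendices A.4 and A.5, and the idea is as follows. To escape notice, $R$ must imitate a matrix of independent signs, whose spectrum is semicircular. If the first mismatched spectral moment has order $q$, it reveals about $n^2\varrho^{2q}$ nats, while a permutation costs $n\log n$. The rank constraint places an atom of mass $1-\gamma$ at zero. Such an atom is compatible with the first $4j-1$ semicircle moments if $1-\gamma<1/j$. It is incompatible with the first $4j$ if $1-\gamma>1/(j+1)$. Hence $q=4j$.

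**Remark 10.** Balance cannot be dropped from (i). Put independent entries $\pm2\varrho/\sqrt\gamma$ between a set of $\lfloor d/2\rfloor$ vertices and its complement, and zeros elsewhere. For small $\varrho$ and $M\ge16/\gamma^2$ this matrix lies in $\mathcal R(d,\varrho)$. After averaging over it, $A$ and $B$ are independent.

## 3 Discussion

Matchability does not require the signs of the correlations to be known. Any linear rank deficiency in a balanced $R$ allows a positive fraction of the labels to be recovered, even at polynomially small correlation.

Several questions remain. Our rules search over all permutations, and we make no claim about efficient algorithms. They also use $Q_1$ and $Q_2$, which one would like to replace by estimates, as [13] does for nonnegative $R$. Theorem 6 does not cover subpolynomial $k_*$, where the logarithms may change. Theorem 9 leaves open the transitions at $\gamma=1-1/j$ and the largest recoverable fraction.

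## A Proofs

We use the following standard facts; see [1, 12, 17].

- The map $X\mapsto s(X)$ is 1-Lipschitz in Frobenius norm. A Lipschitz function applied to the eigenvalues of a symmetric matrix is Lipschitz in Frobenius norm, with the same constant.
- A $k\times m$ standard Gaussian matrix has expected operator norm at most $\sqrt k+\sqrt m$.
- On the unit sphere of $\mathbb R^k$ and on $SO(k)$, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-ckt^2}$. In particular, a uniform unit vector $\xi$ satisfies $\|\xi\|_4^4\le C/k$ with probability at least $1-2e^{-c\sqrt k}$.

**Lemma 11.** *For every $P$, the subarrays of $Y^P$ indexed by distinct orbits of $\tau$ on vertex pairs are independent. On an orbit $\mathcal O$, the density relative to standard Gaussian measure is $1+\prod_{e\in\mathcal O}\eta R(e)\operatorname{sign}(y_e)$. Consequently, every 1-Lipschitz function $f$ of $(Y^P(e))_e$ satisfies*
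$$\operatorname{Var}f\le3,\qquad \mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/6}.\tag{2}$$
*There is also an absolute constant $L_0$ such that, for $|T|=m$ and $t\ge L_0$,*
$$\mathbb P\big(\|(Y^P-\mathbb EY^P)[T,T]\|>t\sqrt m\big)\le e^{-cmt^2}.\tag{3}$$

*Proof.* For a set $F$ of pairs,
$$\mathbb E\prod_{e\in F}a(e)b(\tau e)=\mathbf 1\{\tau F=F\}\prod_{e\in F}\eta R(e).\tag{4}$$
These moments determine the law of the signs and give the stated densities, which lie in $[1/2,3/2]$. By the Holley–Stroock perturbation lemma and tensorization, the log-Sobolev constant is at most three times the Gaussian one. This gives (2). Applying (2) to quadratic forms on a $1/4$-net of the sphere gives (3). ∎

In particular, the entries of $Y^{I_n}$ are independent, their squares have the $\chi^2_1$ law, and their means are $\kappa R(e)$ with $\kappa=\eta\sqrt{2/\pi}$. We write $\nu=n\varrho^4$.

### A.1 Proof of Theorem 5

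**Wrong permutations have large quiet blocks.** Suppose $\tau$ moves $K\ge2$ labels, and let $k=\min\{\lceil K/3\rceil,\lfloor n/(8M)\rfloor\}$. Then $K\le16Mk$. By taking alternate elements of the cycles of $\tau$, choose $T$ with $|T|=k$ and $T\cap\tau T=\emptyset$. Let $T'=[n]\setminus(T\cup\tau T)$.

The pairs between $T$ and $T'$ avoid $\tau T$, while their images meet $\tau T$. Hence $Y^P[T,T']$ is a standard Gaussian matrix. Each of its singular values has variance at most one, so its expected distance from $\bar s_k$ is at most $\sqrt k$. For $C_0$ large, (2) shows that the block fails to be quiet with probability at most $n^{-2K}$. At most $n^K$ permutations move $K$ labels. So with probability at least $1-2n^{-2}$,
$$\Delta(P)\ge K/(16M)\quad\text{for all $K$ and all $P$ moving $K$ labels.}\tag{5}$$

**The true permutation does not.** Fix a $k$-block, and let $m=n-2k$ and $Y=Y^{I_n}[T,T']$. We claim that
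$$\mathbb E\|s(Y)-\bar s_k\|_2<2C_0\sqrt{k\ell}\quad\Longrightarrow\quad k\le Ck_*.\tag{6}$$
Given (6), a block with $k>Ck_*$ is quiet with probability at most $n^{-4k}$, by (2). There are at most $n^{2k}$ $k$-blocks. Thus $\Delta(I_n)\le Ck_*$ with probability at least $1-2n^{-2}$, and (5) finishes the proof.

To prove (6), assume its hypothesis. We may also assume that $k/d$ exceeds a large constant. Let $Y'$ be an independent $k\times m$ standard Gaussian matrix. Write $s=s(Y)$, $s'=s(Y')$ and $\xi=\|s-s'\|_2$. By (2),
$$(\mathbb E\xi^4)^{1/4}\le C\sqrt{k\ell}.\tag{7}$$
Let $S=\mathbb EY$ and $H=SS^T$. Then $H$ has rank at most $d$. By (1) and $2k\le n/(4M)$, we have $cn\varrho^2\le H(u,u)\le Cn\varrho^2$. Moreover,
$$\mathbb EYY^T=mI+H-\operatorname{diag}H.$$

We first use the top of the spectrum. Taking the trace against a rank $d$ projection whose range contains that of $H$ gives
$$\mathbb E\sum_{i\le d}s_i^2\ge dm+\operatorname{tr}H-d\max_uH(u,u)\ge dm+ckn\varrho^2 .$$
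On the other hand, $\mathbb E(s_1')^2\le m+C\sqrt{kn}$. Minkowski's inequality and (7) give
$$\mathbb E\sum_{i\le d}s_i^2\le dm+C\big(d\sqrt{kn}+\sqrt{dnk\ell}+k\ell\big).$$
The term $k\ell$ can be absorbed because $n\varrho^2/\ell$ is large. Therefore
$$k\le C(d^2+d\ell)/\nu.\tag{8}$$

We next use the bulk. Let $\psi(Y)=\|YY^T-mI\|_F^2=\sum_i(s_i^2-m)^2$. Direct expansion gives $\mathbb E\psi(Y')=k(k+1)m$ and
$$\mathbb E\psi(Y)-\mathbb E\psi(Y')=\|H\|_F^2-\sum_uH(u,u)^2-\sum_{u\ne u'}\sum_vS(u,v)^2S(u',v)^2 .$$
The first term is at least $(\operatorname{tr}H)^2/d$. The other two total at most $Ckn^2\varrho^4$, by the fourth moment condition. So the difference is at least $ck^2n\nu/d$.

For an upper bound, substitute $s_i^2=(s_i')^2+2s_i'(s_i-s_i')+(s_i-s_i')^2$ to get
$$\psi(Y)-\psi(Y')\le10(s_1')^2\xi^2+2\xi^4+4s_1'\xi\sqrt{\psi(Y')}.$$
By Hölder's inequality and (7), the right side has mean at most $C(nk\ell+k^2\ell^2+nk\sqrt{k\ell})$. The middle term is smaller than the last. Hence
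$$k\le C\big(d\ell/\nu+d^2\ell/\nu^2\big).\tag{9}$$
Together, (8) and (9) prove (6). ∎

### A.2 Proof of Theorem 6

When $Q_1=Q_2\equiv1/2$, we code edges by $\pm1$. Then $B=A\circ N$, where $A$ is uniform and $N$ is an independent array of signs with means $R(e)$. We will choose $R$ at random so that $N$ is nearly uniform.

**Lemma 12.** *Let $T\subset[n]$, and let $R$ be random, with deterministic entries on the pairs disjoint from $T$. Suppose that the law of $N$ on the pairs meeting $T$ is within $o(1)$, in total variation, of a law $\mu$ with $D(\mu\|\mathrm{uniform})\le\mathcal K$. Relabel $B$ by a uniform permutation of $T$. Then, for $h\ge2$, any rule labels at least $h$ vertices of $T$ correctly with probability at most*
$$\frac{\mathcal K+\log2}{\log h!}+o(1).$$

*Proof.* Replace the law of this part of $N$ by $\mu$, at a cost of $o(1)$. If it were uniform instead, the data would be independent of the relabeling. The event would then have probability at most $\binom{|T|}h(|T|-h)!/|T|!=1/h!$. Now apply the data processing inequality to the indicator of the event. ∎

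The next lemma lets us compute with Gaussians.

**Lemma 13.** *For each fixed $\lambda>0$ there is $c_\lambda\in(0,1]$ with the following property. Let $X$ be a random vector of dimension at most $n^2$, and let $\mathcal G$ be an event of probability $1-o(1)$ on which $\|X\|_\infty\le n^{-\lambda}$. Condition on $\mathcal G$, and given $X$ draw independent signs with means $c_\lambda X(e)$. For every $\sigma\in[1/2,1]$, the law of these signs is within $o(1)$ of a law $\mu$ with*
$$D(\mu\|\mathrm{uniform})\le D(X+\sigma W\,\|\,W).$$
*Here $W$ is an independent standard Gaussian vector, and $X$ on the right is not conditioned.*

*Proof.* Fix an integer $p>\max\{2,2/\lambda\}$. The odd Hermite polynomials are linearly independent on $[-1,1]$. So there is an odd function $f$, supported there and with $|f|\le1$, whose first Hermite coefficient $c_\lambda$ is positive and whose other coefficients of degree below $p$ vanish. Then
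$$\mathbb Ef(t+W(e))=c_\lambda t+O(|t|^p)\qquad(|t|\le1).$$
Map each coordinate $y$ independently to a sign with mean $\sigma f(y/\sigma)$. This sends $W$ to uniform signs. Let $\mu$ be the image of $X+\sigma W$, so that the entropy bound follows from data processing. Given $X$, on $\mathcal G$, the resulting signs have means $c_\lambda X(e)+O(n^{-\lambda p})$. The total variation error is therefore $O(n^{2-\lambda p})+O(\mathbb P(\mathcal G^c))=o(1)$. ∎

*Proof of Theorem 6.* Let $r=\lfloor(d-1)/2\rfloor\ge d/4$. We will choose a small $c_2>0$ and then a much smaller $c_1>0$, both depending on $\epsilon$. Put $k=\lfloor c_1\min\{n,k_*\}\rfloor$, $T=[k]$ and $m=n-k\ge0.9n$. Take
$$R=\begin{pmatrix}0&S\\S^T&2\varrho\mathbf 1\mathbf 1^T\end{pmatrix},$$
where $S$ is a random $k\times m$ matrix of rank at most $r$. Then $R$ has rank at most $d$.

We have $\log\lceil k/2\rceil!\ge\epsilon k\ell/6$. By Lemma 12, it suffices to construct $S$ with $R\in\mathcal R(d,\varrho)$ and $\mathcal K\le\epsilon k\ell/24$. A bad pair of $R$ and relabeling then exists by averaging.

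*Case 1: $k\le r$ or $k\le c_2d\ell/\nu$.* Split $T$ into at most $r$ groups of size at most $w=\lceil k/r\rceil$. Give all vertices of a group the same row of $S$, and let the entries of these rows be independent and uniform on $\{\pm2\varrho\}$. Then $R\in\mathcal R(d,\varrho)$.

If $k\le r$, then $\mathcal K=0$. Otherwise, the signs of $N$ belonging to one group and one column satisfy
$$1+\chi^2\le\cosh(4w\varrho^2)\le e^{8w^2\varrho^4},$$
where $\chi^2$ is the divergence from uniform. These collections are independent, and $D\le\log(1+\chi^2)$. Hence
$$\mathcal K\le8nrw^2\varrho^4\le128\nu k^2/d\le128c_2k\ell .$$

*Case 2: $k>r$ and $k>c_2d\ell/\nu$.* Since $k\le c_1k_*$, for small $c_1$ we have
$$k\le2c_1\frac{d^2}\nu\min\{1,\ell/\nu\}.\tag{10}$$
It follows that $d\ge c_2\ell/(2c_1)$. It also follows that $\nu^2\le n\ell$, so $\varrho\le n^{-1/9}$.

Put $w=k/r$. Let $O$ be a uniformly random $k\times r$ matrix with orthonormal columns, and let $\Gamma$ be an independent $r\times m$ standard Gaussian matrix. With $\lambda=1/10$ and $\theta=2\varrho/c_\lambda$, set
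$$X=\theta\sqrt w\,O\Gamma,\qquad S=c_\lambda X.$$

We check membership in the class. Since $r/\ell$ is large, with probability $1-o(1)$ all rows of $\sqrt w\,O$ have squared norm in $[1/2,2]$ and all columns of $\Gamma$ have squared norm at most $2r$. Given $O$, each row of $S$ consists of independent centered Gaussians with variance in $[2\varrho^2,8\varrho^2]$. Given $\Gamma$, each column of $S$ has a uniform direction and squared norm at most $8k\varrho^2$. A union bound over rows and columns shows that the event
$$\mathcal G=\{R\in\mathcal R(d,\varrho),\ \max|X(u,v)|\le n^{-\lambda}\}$$
has probability $1-o(1)$.

Apply Lemma 13 with $\sigma^2=1-\theta^2$. Given $O$, the columns of $X+\sigma W$ are independent $N(0,I+\theta^2H)$ vectors, where $H=w\Pi-I$ and $\Pi=OO^T$. Put $t=n\theta^4k/r^2$. By (10), $t\le Cc_1$, and $\theta^4\|H\|^2\le\theta^4w^2\le t$. Let primes denote independent copies. Gaussian integration gives
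$$1+\chi^2(X+\sigma W\,\|\,W)=\mathbb E\det(I-\theta^4HH')^{-m/2}\le\mathbb E\exp\Big\{\frac m2\big(\theta^4\operatorname{tr}HH'+\theta^8\|HH'\|_F^2\big)\Big\}.$$
Let $\zeta=k\operatorname{tr}\Pi\Pi'-r^2$. Then $\operatorname{tr}HH'=w^2\zeta/k$. Since $H^2\preceq w^2\Pi+I$, we also have $\|HH'\|_F^2\le w^4\zeta/k+4w^2k$. The exponent is therefore at most $t'\zeta+2t^2r^2$ for a deterministic $t'\in[0,t]$.

Now $\zeta=f^2-\mathbb Ef^2$ with $f=\sqrt k\|\Pi\Pi'\|_F$. Concentration on $SO(k)$ shows that $f-\mathbb Ef$ is sub-Gaussian with an absolute constant, and $\mathbb Ef\le r$. Also
$$\zeta\le2(\mathbb Ef)(f-\mathbb Ef)+(f-\mathbb Ef)^2 .$$
By Cauchy–Schwarz, $\mathbb Ee^{t'\zeta}\le Ce^{Ct^2r^2}$ when $t$ is small. Using (10) once more,
$$\mathcal K\le C+Ct^2r^2\le C+C\nu^2k^2/d^2\le C+Cc_1k\ell .$$
In both cases $\mathcal K\le\epsilon k\ell/24$ for suitable $c_2$ and $c_1$. ∎

### A.3 Proof of Theorem 8

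For (ii), apply Lemma 12 with $T=[n]$, $h=\lceil(1-\epsilon/8)n\rceil$ and
$$\mathcal K=\binom n2\Big(\frac{\varrho^2}2+O(\varrho^4)\Big)\le(1-\epsilon/4+o(1))\,n\ell .$$

For (i), Theorem 5 covers the range $n\varrho^2\ge C\ell$, since there $k_*=o(n)$. So assume $n\varrho^2\le C\ell$. The fourth moment condition then gives $\max|R(u,v)|=o(1)$.

Code edges by $\pm1$, and let $N^P=A\circ PBP^T$ with zero diagonal. A subscript $T$ will mean that the $T^c\times T^c$ block is set to zero. For a small fixed $\epsilon'$, let $\mathcal N$ be an $\epsilon'$-net of the symmetric matrices of rank at most $2d$ and Frobenius norm one. We can take $\log|\mathcal N|=O(nd)=o(n\ell)$ [5, Lemma 3.1]. The rule returns any $P$ such that
$$\max_{\Theta\in\mathcal N}\operatorname{tr}(\Theta N^P_T)\ge\sqrt{(4+\epsilon/2)|T|\ell}\qquad\text{whenever }|T|\ge\beta n.\tag{11}$$

The matrix $R_T$ has rank at most $2d$, and $\|R_T\|_F^2\ge(4+\epsilon)|T|\ell$. So for $P=I_n$, some $\Theta\in\mathcal N$ gives a trace with mean at least $(1-\epsilon')\|R_T\|_F-\sqrt n$. Hoeffding's inequality and a union bound over $2^n$ sets show that $I_n$ satisfies (11) with probability $1-o(1)$.

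Now let $T$ be the set moved by $\tau$, with $|T|=K\ge\beta n$. The pairs meeting $T$ form a union of orbits. The orbits of size one are transposed pairs, and they contribute at most $\sqrt n$ to the trace. On any larger orbit, the calculation (4) gives
$$\mathbb Ee^{\sum t_eN^P(e)}=\Big(\prod\cosh t_e\Big)\Big(1+\prod R(e)\tanh t_e\Big)\le e^{(1+o(1))\sum t_e^2/2}.$$
By Chernoff's bound, $P$ satisfies (11) with probability at most $|\mathcal N|\,n^{-(1+\epsilon/8-o(1))K}$. Summing over at most $n^K$ permutations for each $K\ge\beta n$ gives $o(1)$. ∎

### A.4 Proof of Theorem 9(i)

The constants $C$ in this proof do not depend on $\alpha,\delta\in(0,1/2)$, which we choose last. Let $m=n-\lfloor\alpha n\rfloor$ and $L=L_0+1$. For $|T|=m$, put $Z=Y^P[T,T]/\sqrt m$. Let $\bar Z$ be $Z$ with its eigenvalues clipped to $[-L,L]$, and define
$$\Psi=\|Z-\bar Z\|_F+\sum_{q=1}^{4j}\|\operatorname{diag}U_q(\bar Z)\|_F .$$
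This is a $C/\sqrt n$-Lipschitz function of $Y^P$. By (2), for a large constant $C_1$,
$$\mathbb P\big(|\Psi-\mathbb E\Psi|>C_1\sqrt\ell/2\big)\le n^{-2n}.\tag{12}$$
The rule returns any $P$ for which $\Psi>C_1\sqrt\ell$ for every $T$ of size $m$. By (12) and a union bound, it suffices to prove two claims.

- (a) If $\tau$ has no fixed point in $T$, then $\mathbb E\Psi\le C$.
- (b) If $P=I_n$, then $\mathbb E\Psi\ge2C_1\sqrt\ell$ for every $T$.

Indeed, (a) excludes every $P$ with at most $\alpha n$ fixed points, and (b) shows that $I_n$ is accepted.

**Proof of (a).** The matrix $\mathbb EZ$ is supported on transposed pairs, so $\|\mathbb EZ\|\le1$. By (3), clipping changes the expectations below by exponentially small amounts. By (2), each diagonal entry of $U_q(\bar Z)$ has variance $O(1/n)$. It remains to show that $\|\operatorname{diag}\mathbb EU_q(Z)\|_F\le C$.

For independent Gaussian entries, the usual count of closed walks shows that each diagonal entry of $\mathbb EU_q$ is $O(1/n)$ for $q\ge1$. Consider a closed walk of length $q$, and let $F$ be its set of edges of odd multiplicity. By (4), its expected weight differs from the Gaussian value only if $F\ne\emptyset$ and $\tau F=F$.

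All degrees in $F$ are even, so $F$ spans at most $|F|$ vertices. These vertices form a union of cycles of $\tau$, each of length at least two. They can therefore be chosen in $O(n^{|F|/2})$ ways. The walk has at most $(q-|F|)/2$ other distinct edges, and so, by connectedness, at most that many other vertices. Thus there are $O(n^{q/2})$ such walks over all starting points, each of expected weight $O(n^{-q/2})$. They change the diagonal of $\mathbb EZ^q$ by $O(1)$ in $\ell^1$ norm. This proves (a).

**Proof of (b).** Suppose that $\mathbb E\Psi<2C_1\sqrt\ell$. By (2), every fixed $L^p$ norm of $\Psi$ is then $O(\sqrt\ell)$. Put $S=\kappa R[T,T]/\sqrt m$ and $W=Z-\mathbb EZ$. Then $Z=S-\operatorname{diag}S+W$ and $\|\operatorname{diag}S\|_F\le1$. We write $O_F(\cdot)$ for a bound in Frobenius norm.

*Step 1: removing outliers.* Let $S_0$ be $S$ with its eigenvalues clipped at $\pm(L+L_0+1)$. It has rank at most $d$, and it is the closest matrix to $S$, in Frobenius norm, among those of operator norm at most $L+L_0+1$. With positive probability, $\|W\|\le L_0$ and $\Psi\le C\sqrt\ell$. On that event, the identity
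$$S=(\bar Z-W+\operatorname{diag}S)+(Z-\bar Z)$$
shows that $S-S_0=O_F(\sqrt\ell)$.

Let $Z_0=S_0+W$, and abbreviate $U_q=U_q(Z_0)$. We have $\|Z_0-\bar Z\|_F\le C\sqrt\ell+\Psi$. By (3), all fixed moments of $\|Z_0\|$ are bounded. Hence
$$\mathbb E\|\operatorname{diag}U_q\|_F^2\le C\ell\qquad(1\le q\le4j).\tag{13}$$

*Step 2: a recurrence.* Let $V=\operatorname{diag}(S^2)$. We show that
$$\mathbb E[WU_q]=(I-V)\,\mathbb EU_{q-1}+O_F(\sqrt\ell)\qquad(1\le q<4j).\tag{14}$$
Fix $\Theta$ with $\|\Theta\|_F=1$. For $u\ne v$, the entry $W_{uv}$ has variance $\sigma_{uv}^2=1/m-S_{uv}^2$. Taylor expansion in this one entry gives
$$\mathbb E\big[W_{uv}(U_q\Theta)_{vu}\big]=\sigma_{uv}^2\,\mathbb E\,\partial_{uv}(U_q\Theta)_{vu}+O(n^{-3/2}\|\Theta e_u\|_2).$$
Here we used that the second derivative is at most $C(1+\|W\|)^q\|\Theta e_u\|_2$ as the entry ranges between $0$ and $W_{uv}$. The errors sum to $O(1)$ over $u$ and $v$.

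Differentiating the generating function $\sum_qU_qz^q=(I-zZ_0+z^2I)^{-1}$ gives
$$\partial_{uv}(U_q\Theta)_{vu}=\sum_{i=0}^{q-1}\Big[(U_i)_{vu}(U_{q-1-i}\Theta)_{vu}+(U_i)_{vv}(U_{q-1-i}\Theta)_{uu}\Big].$$
Multiply by $\sigma_{uv}^2\le1/m$, sum over $u\ne v$, and take expectations.

- The first products contribute $O(n^{-1/2})$, by Cauchy–Schwarz.
- For $i\ge1$, the second products contribute at most $\mathbb E\big[\|\operatorname{diag}U_i\|_F\|U_{q-1-i}\|\big]=O(\sqrt\ell)$, by (13).
- For $i=0$, they contribute $\operatorname{tr}\big((I-V)(\mathbb EU_{q-1})\Theta\big)+O(1)$, since $\sum_{v\ne u}\sigma_{uv}^2=1-V_{uu}+O(1/n)$.

Taking the supremum over $\Theta$ proves (14). Since $U_{q+1}=(S_0+W)U_q-U_{q-1}$, we obtain
$$\mathbb EU_{q+1}=S_0\,\mathbb EU_q-V\,\mathbb EU_{q-1}+O_F(\sqrt\ell).\tag{15}$$

*Step 3: the moments of $S_0$.* Put $X=S_0/(\kappa\varrho)$ and $\Sigma=V/(\kappa\varrho)^2$. By balance and (1), $\|\Sigma-I\|\le C(\delta+\sqrt\alpha)$. Define
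$$F_0=I,\qquad F_1=X,\qquad F_{q+1}=XF_q-\Sigma F_{q-1}.$$
Since $\|S_0\|$ and $\|V\|$ are bounded, (15) gives $\mathbb EU_q=(\kappa\varrho)^qF_q+O_F(\sqrt\ell)$. Taking traces and using (13),
$$|\langle F_q\rangle|\le\epsilon_1:=C\varrho^{-4j}\sqrt{\ell/n}=C(\varrho_j/\varrho)^{4j}\qquad(1\le q\le4j).$$
We may assume $\epsilon_1\le1$. The difference $F_{4j}-X^{4j}$ is a fixed combination of words in $X$ and $\Sigma$ of degree at most $4j-2$ in $X$. Hölder's inequality for Schatten norms gives
$$\langle X^{4j}\rangle\le C+C\langle X^{4j}\rangle^{1-1/(2j)},$$
so $\langle X^{4j}\rangle\le C$. Replacing $\Sigma$ by $I$ turns $F_q$ into $U_q(X)$. By Hölder's inequality again,
$$|\langle U_q(X)\rangle|\le\epsilon_1+C(\delta+\sqrt\alpha)\qquad(1\le q\le4j).$$

*Step 4: the kernel is too large.* Consider the polynomial $p(y)=\frac1{j+1}\sum_{i=0}^j(-1)^iU_{2i}(y)$. It satisfies $p(0)=1$ and $\int p^2\,d\mathrm{sc}=1/(j+1)$. Expanding $p^2$ in $U_0(y),\dots,U_{4j}(y)$ gives
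$$1-\frac\gamma{1-\alpha}\le1-\frac dm\le\langle p(X)^2\rangle\le\frac1{j+1}+C(\epsilon_1+\delta+\sqrt\alpha).$$
Since $1-\gamma>1/(j+1)$, this is false when $\alpha$ and $\delta$ are small and $\varrho/\varrho_j$ is large. This proves (b). ∎

### A.5 Proof of Theorem 9(ii)

Let $G$ be a GOE matrix, with density proportional to $\exp(-n\operatorname{tr}G^2/4)$.

**Lemma 14.** *Fix $q\ge3$. Let $\Lambda$ be diagonal, with $\|\Lambda\|=O(1)$ and $\langle\Lambda^i\rangle=\int y^i\,d\mathrm{sc}+O(1/n)$ for $i<q$. Let $X=O\Lambda O^T$, where $O$ is uniform on $SO(n)$ and independent of $G$. If $\theta=o(1)$, then*
$$D\big(\theta X+\sqrt{1-\theta^2}\,G\,\big\|\,G\big)=O(n^2\theta^{2q}+n).$$

*Proof.* Let $X'$ be an independent copy of $X$. For $0\le z\le\theta^2$, put $t=z/(1-z^2)$. Gaussian integration (Mehler's formula) shows that $\log(1+\chi^2)=\Phi(\theta^2)$, where
$$\Phi(z)=-\frac{n(n+1)}4\log(1-z^2)-\frac{n^2z^2\langle\Lambda^2\rangle}{2(1-z^2)}+\log\mathbb E\,e^{nt\operatorname{tr}(XX')/2}.$$

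We compare two laws for a pair $(X,X')$. The first is the product law above, tilted by $e^{nt\operatorname{tr}(XX')/2}$. The second is that of two GOE matrices with entrywise correlation $z$. Each has density proportional to $e^{nt\operatorname{tr}(XX')/2}$ with respect to a measure that is invariant under conjugating $X'$ alone.

Under both laws, $\operatorname{Var}\langle w\rangle=O(n^{-2})$ for every fixed word $w$ in $X,X'$. For the second law this is the Gaussian Poincaré inequality. For the first, we may take $X=\Lambda$ and apply the Bakry–Émery criterion [1, §4.4]. The Ricci curvature of $SO(n)$ is $(n-2)/4$, while the Hessian of the tilt is $O(nt)=o(n)$. The Poincaré constant is thus $O(1/n)$, and $\langle w\rangle$ is $O(n^{-1/2})$-Lipschitz.

Let $w$ be a word that begins with $X$ and ends with $X'$. Conjugate $X'$ infinitesimally by $E_{uv}=e_ue_v^T-e_ve_u^T$, integrate the entry $w_{uv}$ by parts, and sum over $u,v$. Using
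$$\sum_{u,v}(w_1E_{uv}w_2)_{uv}=\operatorname{tr}w_1\operatorname{tr}w_2-\operatorname{tr}(w_1w_2^T)$$
and the variance bound, we obtain under either law
$$\mathbb E\langle w\rangle=\sum_{w=w_1w_2}\pm\,\mathbb E\langle w_1\rangle\,\mathbb E\langle w_2\rangle+t\,\mathbb E\langle w(X'X-XX')\rangle+O(1/n).\tag{16}$$
The sum is over the cuts of $w$ between two different letters. The sign is $+$ when $w_1$ ends in $X$ and $-$ otherwise.

We claim the following for $0\le h\le q-1$: if each letter occurs at most $q-h$ times in $w$, then the two values of $\mathbb E\langle w\rangle$ differ by $O(z^h+1/n)$. For $h=0$, both values are bounded. Assume the claim for $h-1$, and induct on the length of $w$. Pure powers have degree below $q$ and are covered by the hypothesis on $\Lambda$. Any other word can be rotated cyclically so that (16) applies. There $w_1$ and $w_2$ are shorter than $w$. The term multiplied by $t=O(z)$ is covered by the claim for $h-1$. This proves the claim.

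Taking $h=q-1$ and $w=XX'$ gives $\mathbb E\langle XX'\rangle=z+O(z^{q-1}+1/n)$ under the tilted law. Therefore
$$\Phi'(z)=\frac{n^2}2\Big[\frac z{1-z^2}-\frac{2z}{(1-z^2)^2}+\frac{z(1+z^2)}{(1-z^2)^2}\Big]+O(n^2z^{q-1}+n).$$
The bracket vanishes identically, and $\Phi(0)=0$. Integrating up to $\theta^2$ proves the lemma. ∎

*Proof of Theorem 9(ii).* Choose $p_0$ with $1-\gamma<p_0<1/j$, and define
$$\mathcal L(f)=\int f\,d\mathrm{sc}-p_0f(0).$$
Since $\sum_{i<2j}U_i(0)^2=j$, every polynomial $f$ of degree below $2j$ satisfies $f(0)^2\le j\int f^2\,d\mathrm{sc}$. So $\mathcal L(f^2)>0$ for every such nonzero $f$. Gauss quadrature then gives a positive measure on $2j$ real points that agrees with $\mathcal L$ on polynomials of degree below $4j$.

Adding an atom of mass $p_0$ at zero gives a probability measure with the first $4j-1$ moments of $\mathrm{sc}$. Round its masses to multiples of $1/n$. This yields a diagonal $\Lambda$ of rank at most $d$ that satisfies Lemma 14 with $q=4j$.

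Let $X=O\Lambda O^T$, $\varrho'=\varrho\sqrt{1+\delta/2}$ and $R=\varrho'\sqrt n\,X$. By concentration on the sphere, with probability $1-o(1)$ every $u$ satisfies $(X^2)_{uu}=1+o(1)$ and $X_{uu}=O(\sqrt{\ell/n})$. The off-diagonal part of each row of $X$ has a uniform direction. So with probability $1-o(1)$, $R$ is a $\delta$-balanced member of $\mathcal R(d,\varrho)$ and $\max|R(u,v)|\le C\varrho\sqrt\ell$. Call this event $\mathcal G$.

Take $\lambda=1/(9j)$ and $\theta=\varrho'/c_\lambda$. Apply Lemma 13, with $\sigma^2=1-\theta^2$, to the entries of $\theta\sqrt n\,X$ above the diagonal. By Lemma 14 and data processing, the hypothesis of Lemma 12 holds with $T=[n]$ and
$$\mathcal K=O(n^2\varrho^{8j}+n)=o(n\ell).$$
Taking $h=\lceil\alpha n\rceil$ in that lemma and averaging over $R$ and the relabeling completes the proof. ∎
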